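# Tournaments locally inducible by five voters

Claude

*Autonomous unpublished manuscript*

## Abstract

If a small committee can express a collective preference on either side of every alternative, how large must a committee be to express all of it? Call a tournament *locally $k$-inducible* if the out-neighbourhood and the in-neighbourhood of each vertex are majority tournaments of $k$ voters. Chindelevitch and Harutyunyan (2026b) showed that three voters produce every locally $1$-inducible tournament. We show that from five voters on there is no such bound, and we find the rate of growth: for odd $k\ge5$ and $n\ge k^2$, locally $k$-inducible tournaments on at most $n$ vertices need $\Theta(k\log n)$ voters in the worst case. The upper bound, $5k\log_2 n$, holds for every odd $k$ and preserves any bound on the margins. The lower bound holds even when every neighbourhood can be produced with unit margin. If only the out-neighbourhoods are $k$-inducible, $O(k\log^2 n)$ voters suffice. We also determine, up to a factor $\log\log n$, how close to $1/2$ the predictability of a locally $5$-inducible tournament can be. Whether locally $3$-inducible tournaments need unboundedly many voters remains open.

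**Keywords:** majority voting; tournaments; majority dimension; locally transitive tournaments; local-to-global; predictability

## 1. Introduction

An odd number of voters, each ranking the same alternatives, determine a *majority tournament*, in which $x\to y$ when most of them prefer $x$ to $y$. Every tournament arises in this way (McGarvey 1953), but on $n$ alternatives the hardest ones take $\Theta(n/\log n)$ voters (Stearns 1959; Erdős and Moser 1964). One would like to know which structural properties bring a tournament within reach of a small committee.

Each alternative $v$ divides the others into those it defeats and those that defeat it. We call the two resulting subtournaments the *halves* at $v$, whatever their sizes. Halves play two roles in the work of Chindelevitch and Harutyunyan (2026b). Their Theorem E.1 says that if one voter can produce each half, then three voters can produce the whole tournament. They also describe their five-voter obstructions through the halves of the doubly regular tournaments on $23$ vertices. Five voters can produce every one of those halves, and none of those tournaments.

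So passing from the halves to the whole can cost extra voters, and this paper asks how many. For one voter the cost is at most two. For five voters it turns out to be unbounded, and of logarithmic order in the number of alternatives.

We now fix the terminology. Throughout, $k$ is odd and $\log$ has base $2$. A *profile* is a list of linear orders, the voters, on the vertex set $V$ of a tournament $T$. The *margin* of $(x,y)$ is the number of voters ranking $x$ above $y$ minus the number ranking $y$ above $x$. A profile is a *witness* for $T$ if every arc has positive margin. A witness has *margin at most $M$* if no arc has a larger margin, and *unit margin* if $M=1$. A tournament with a $k$-voter witness is *$k$-inducible*, and the least such $k$ is its *majority dimension* $\dim(T)$.

We say that $T$ is *locally $k$-inducible* (with margin at most $M$) if $T[N^+(v)]$ and $T[N^-(v)]$ are $k$-inducible (with margin at most $M$) for every $v$. The witnesses for different halves need not be related. Our subject is

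$$F_k(n)=\max\{\dim(T):\ T\text{ is locally }k\text{-inducible and has at most }n\text{ vertices}\}.$$

In this notation the theorem quoted above gives $F_1(n)=3$ for $n\ge3$.

We also consider electorates of unlimited size. The *predictability* $\alpha^*(T)$ of Shepardson and Tovey (2009) is the largest $\alpha$ such that, in some profile, every arc is supported by at least a fraction $\alpha$ of the voters. A $k$-inducible tournament has $\alpha^*\ge\frac12+\frac1{2k}$. By the minimax theorem,

$$\alpha^*(T)=\min_w\max_\pi\ w(\{\text{arcs with which }\pi\text{ agrees}\}),\tag{1}$$

where $w$ ranges over probability distributions on the arcs and $\pi$ over linear orders (see Chindelevitch and Harutyunyan 2026a). A tournament with no arcs has $\alpha^*=1$.

### 1.1 Why a logarithm appears

Two vertices lie in a common half at $v$ when $v$ beats both or loses to both. The halves therefore say little about a pair that almost every vertex treats in opposite ways. In a tournament drawn on a circle, with each vertex beating the half-circle ahead of it, these are the nearly antipodal pairs.

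A pair can miss being antipodal at about $\log n$ different scales. Our lower bounds store independent information at every scale, in such a way that each half contains very little of it. Our upper bound shows that any tournament can be split into $O(\log n)$ such scales, and that $2k$ voters handle each.

### 1.2 Contributions

1. **$F_k(n)\le5k\log n$ for every odd $k$ and $n\ge2$** (Section 3.1). The witness inherits any bound on the margins from the halves.

2. **This is the right order for odd $k\ge5$ and $n\ge k^2$** (Section 3.2). The constants are absolute, and the halves in the construction have unit-margin witnesses.

3. **If only the out-neighbourhoods are $k$-inducible, $O(k\log^2n)$ voters suffice** (Section 3.3). The predictability is then at least $\frac12+\Omega(1/(k\log n))$.

4. **A locally $5$-inducible tournament can have predictability $\frac12+O(\log\log n/\log n)$** (Section 3.4). By the previous item, this is optimal up to the factor $\log\log n$.

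### 1.3 Related work

The closest result on voting is Theorem E.1 of Chindelevitch and Harutyunyan (2026b), whose three orders are also the starting point of our constructions. We know of no earlier work on $F_k$ for $k\ge3$, and of no earlier upper bound better than the general $O(n/\log n)$. Their proof uses the known structure of locally transitive tournaments. A comparable description is unlikely for larger $k$, since recognizing $k$-inducible tournaments is NP-complete for every odd $k\ge3$ (Brandt and Frank 2026).

Local-to-global questions are well established for colouring. Harutyunyan, Le, Thomassé and Wu (2019) bounded the chromatic number of a tournament in terms of those of its out-neighbourhoods. Our results show that majority dimension has no such property.

The closest construction to ours is Proposition 5 of Girão et al. (2023), which places a tournament on the vertices of a hypercube so that every neighbourhood induces a forest in the hypercube. We use the same phenomenon, a graph of logarithmic degree that is locally a forest. In our setting the graph has to be recorded in the arcs of the tournament itself, which changes the neighbourhoods. We use a graph defined by differences that are powers of two, of a kind familiar from gossiping (Knödel 1975) and from forbidden submatrices (Tardos 2005).

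Several tools are classical. Voters that cancel outside chosen blocks go back to McGarvey (1953) and Erdős and Moser (1964), and the counting bound to Stearns (1959). Pairs of voters realize partial orders of dimension two (Dushnik and Miller 1941; Bachmeier et al. 2019). Our pivoting follows quicksort, and the averaging over triples in Appendix A is in the spirit of Ailon, Charikar and Newman (2008).

Section 2 collects the operations on profiles and the framework shared by the two constructions. Section 3 contains the results and Section 4 the open problems. Appendices A and B prove a covering lemma and an entropy estimate.

## 2. Preliminaries

We write $N^+[v]=N^+(v)\cup\{v\}$. Inducibility by $k$ voters with margin at most $M$ passes to subtournaments and to the converse tournament. It passes from $k$ to $k+2$, by adding an order and its reverse. It also passes from $T[N^+(v)]$ to $T[N^+[v]]$: put $v$ first for $(k+1)/2$ voters and last for the others.

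### 2.1 Combining profiles

Margins add when two profiles are joined. The next two lemmas provide profiles that affect only chosen pairs.

**Lemma 2.1 (disjoint blocks).** *Given pairwise disjoint subsets of $V$, each carrying a profile of $2k$ voters, there is a profile of $2k$ voters on $V$ that has the given margins inside each subset and margin $0$ on all other pairs.*

*Proof.* Complete the family to a partition by adding singletons, and number its parts. Voter $i$ concatenates the $i$-th orders of the parts, in increasing order of their numbers if $i\le k$ and in decreasing order otherwise. $\blacksquare$

A *forest order* is a strict partial order, viewed as a set of arcs, in which either the successors of every vertex form a chain, or the predecessors of every vertex form a chain.

**Lemma 2.2 (repair).** *Let $T_0$ have a unit-margin witness with $k$ voters. Let $T$ be a tournament on the same vertices, and $E$ the set of its arcs that are not arcs of $T_0$. If $E$ is covered by $p$ forest orders consisting of arcs of $T$, then $T$ is $(k+2p)$-inducible. If these forest orders partition $E$, the witness can be taken with unit margin.*

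*Proof.* Up to reversal, a forest order is the ancestor relation of a rooted forest. List the forest twice in depth-first preorder, taking roots and siblings in opposite orders in the two lists. These two voters give margin $2$ to each ancestor–descendant pair and margin $0$ to each incomparable pair. Add such a pair of voters, reversed if necessary, for each forest order. The witness for $T_0$ gives margin $-1$ to the arcs of $E$ and margin $1$ to the other arcs of $T$, so both claims follow. $\blacksquare$

### 2.2 The frame and its perturbations

Fix $D\ge2$ and put $m=2^D$. Take disjoint linearly ordered sets $A_1,\dots,A_m,B_1,\dots,B_m$ of equal size, called *fibres*. Let $A$ be the concatenation $A_1\cdots A_m$ and $B$ the concatenation $B_1\cdots B_m$.

The *frame* $T_0$ is the following tournament on $A\cup B$. Within $A$ and within $B$, earlier vertices beat later ones. For $a\in A_i$ and $b\in B_j$, we have $a\to b$ exactly when $j<i$. The frame has a unit-margin witness with three voters,

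$$AB,\qquad BA,\qquad \overline{B_m}\,\overline{A_m}\,\overline{B_{m-1}}\,\overline{A_{m-1}}\cdots\overline{B_1}\,\overline{A_1},$$

where a bar reverses a fibre.

Let $H$ be the bipartite graph on the fibres that joins $A_i$ to $B_j$ when $i-j=2^s$ for some $0\le s<D$. We call $i-j$ the *length* of this edge. A fibre meets at most one edge of each length.

**Lemma 2.3.** *The graph $H$ has $(D-1)m+1$ edges, and any two fibres have at most one common neighbour. For every $t$, the edges $A_iB_j$ with $j<t\le i$ form a forest.*

*Proof.* There are $m-2^s$ edges of length $2^s$, which gives the count. A non-zero difference $2^s-2^{s'}$ determines $s$ and $s'$, which gives the second claim.

Suppose that the edges with $j<t\le i$ contain a cycle, and let $A_iB_j$ be a longest edge on it, of length $2^s$. The two adjacent edges of the cycle have length at most $2^{s-1}$. The one at $A_i$ shows that $i-(t-1)\le2^{s-1}$, and the one at $B_j$ that $t-j\le2^{s-1}$. Adding these gives $i-j<2^s$, a contradiction. $\blacksquare$

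A *perturbation* is a tournament obtained from $T_0$ by reversing some arcs between fibres adjacent in $H$. The new arcs, called *back arcs*, all go from $B$ to $A$.

The converse of a perturbation is again a perturbation, once we exchange the names $A_i$ and $B_{m+1-i}$ and reverse each fibre. We call this operation *duality*. Both families of perturbations used below are closed under duality, so it is enough to examine the halves at vertices of $A$.

**Lemma 2.4 (the halves).** *Let $T$ be a perturbation and let $a\in A_t$.*

*(a) $N^+(a)$ lies in the set $C_t=\bigcup_{i\ge t}A_i\cup\bigcup_{j<t}B_j$. The frame is transitive on $C_t$, and the fibres of $C_t$ induce a forest in $H$.*

*(b) If $b\to a'$ is a back arc inside $N^-(a)$, then $a'$ precedes $a$ in $A$, and $b\to a$ is also a back arc.*

*Proof.* The vertex $a$ beats only later vertices of $A$ and vertices of fibres $B_j$ with $j<t$. In $T_0[C_t]$, every arc between $A$ and $B$ leaves $A$. With Lemma 2.3 this proves (a).

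In (b), $a'\to a$ means that $a'$ precedes $a$. Hence $a'\in A_i$ and $b\in B_j$ with $j<i\le t$. The frame has the arc $a\to b$, whereas $T$ has $b\to a$. $\blacksquare$

## 3. Results

### 3.1 Logarithmically many voters suffice

**Lemma 3.1 (balanced pivot).** *A tournament on $p\ge2$ vertices has a vertex $v$ with $|N^+[v]|\le3p/4$ and $|N^-(v)|\le3p/4$.*

*Proof.* Put $c=\lceil p/4\rceil$. Any $u$ vertices include one of in-degree at least $(u-1)/2$, so at most $2c-1$ vertices have in-degree at most $c-1$. Likewise, at most $\max(0,2c-3)$ vertices have out-degree at most $c-2$. These account for at most $\max(1,4c-4)<p$ vertices. For any other vertex $v$, the complementary sets $N^+[v]$ and $N^-(v)$ both have size at least $c$. $\blacksquare$

**Theorem 3.2.** *Let $k$ be odd, and let $T$ be a tournament on $n\ge2$ vertices that is locally $k$-inducible with margin at most $M$. Then $T$ has a witness with margin at most $M$ and an odd number of voters not exceeding $5k\log n$. In particular, $F_k(n)\le5k\log n$.*

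*Proof.* We build the profile in rounds. We maintain a family of *tasks* $(X,Y)$, where all the sets $X$ and $Y$ that occur are pairwise disjoint. A pair $(x,y)$ is *open* if $x\in X$ and $y\in Y$ for some task. The invariant is that every open pair has margin exactly $1$, and every arc whose ends do not form an open pair has margin between $1$ and $M$. Tasks with an empty side are discarded.

**The start.** Choose any vertex $v_0$, and take the single task $X=N^+[v_0]$, $Y=N^-(v_0)$. Concatenate witnesses for $T[X]$ and $T[Y]$ voter by voter, putting $X$ above $Y$ for exactly $(k+1)/2$ voters. The invariant holds.

**A round.** For each task $(X,Y)$, let $T'$ be the tournament obtained from $T[X\cup Y]$ by reversing all arcs between $X$ and $Y$. Choose $v$ by applying Lemma 3.1 to $T'$. Using neighbourhoods in $T$, put

$$P=(X\cup Y)\cap N^+[v],\qquad Q=(X\cup Y)\cap N^-(v).$$

For each $Z\in\{P,Q\}$, the tournament $T[Z]$ has a witness $\pi_1,\dots,\pi_k$ with margin at most $M$. Define $k$ further orders $\pi_i'$ of $Z$. Within $Z\cap X$ and within $Z\cap Y$, the order $\pi_i'$ is the reverse of $\pi_i$. It places all of $Z\cap Y$ above all of $Z\cap X$ if $i\le(k+1)/2$, and below otherwise.

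These $2k$ orders give margin $0$ within $Z\cap X$ and within $Z\cap Y$. They give an open pair in $Z$ its margin in the witness, minus $1$. The sets $Z$ from all the tasks are disjoint, so Lemma 2.1 realizes all these margins at once with $2k$ voters. After we add those voters, each open pair inside a set $Z$ has exactly its margin in the witness for $T[Z]$, and no other margin has changed.

The invariant therefore holds again if we replace $(X,Y)$ by

$$(X\cap P,\ Y\cap Q)\qquad\text{and}\qquad(X\cap Q,\ Y\cap P).$$

Whether $v$ lies in $X$ or in $Y$, the vertex sets of these two tasks are, in some order, $N^+_{T'}[v]$ and $N^-_{T'}(v)$. Each has size at most $\frac34|X\cup Y|$.

**The count.** Round $\ell$ takes place only if $(3/4)^{\ell-1}n\ge2$. When no task is left the profile is a witness, and its number of voters is odd and at most

$$k+2k\left(1+\log_{4/3}\frac n2\right)\le3k+5k(\log n-1)\le5k\log n.\qquad\blacksquare$$

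Stopping after $\lceil\log_{4/3}(1/\varepsilon)\rceil$ rounds gives a bound that does not depend on $n$.

**Corollary 3.3.** *If $T$ is a locally $k$-inducible tournament on $n$ vertices and $0<\varepsilon\le1/2$, then $O(k\log(1/\varepsilon))$ voters produce a tournament that differs from $T$ in at most $\varepsilon n$ arcs at each vertex.*

### 3.2 Logarithmically many voters are needed

A *star forest* is a set of back arcs in which either every vertex of $A$ meets at most one arc, or every vertex of $B$ does. A star forest is a forest order.

**Lemma 3.4.** *Let $T$ be a perturbation in which the back arcs along each edge of $H$ form $r\ge1$ disjoint perfect matchings between its two fibres. Then $T$ is locally $(4r+1)$-inducible with unit margin.*

*Proof.* By duality it suffices to treat a vertex $a\in A_t$.

For $N^+(a)$ we treat all of $C_t$. Root each tree of the forest in Lemma 2.4(a), and number the matchings along each edge from $1$ to $r$. Consider the edges whose child end is an $A$-fibre. Each fibre has at most one parent, so the matchings with a given number along these edges form a star forest. The same holds for the edges whose child end is a $B$-fibre. Thus $2r$ star forests partition the back arcs in $C_t$. The frame needs one voter on $C_t$, so Lemma 2.2 gives a unit-margin witness with $1+4r$ voters.

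Now consider the back arcs inside $N^-(a)$. If such an arc has its head in $A_i$ with $i<t$, then by Lemma 2.4(b) its tail lies in a common neighbour of $A_i$ and $A_t$. There is at most one such fibre, so each head meets at most $r$ of these arcs. They therefore split into $r$ star forests.

The remaining back arcs have their heads in $A_t$. Each of their tails sends exactly $r$ back arcs into $A_t$, and by Lemma 2.4(b) one of these goes to $a$, which is not in $N^-(a)$. So these arcs split into $r-1$ star forests. Starting from the three voters of the frame, Lemma 2.2 gives a unit-margin witness with $3+2(2r-1)=4r+1$ voters. $\blacksquare$

**Theorem 3.5.** *For all $r\ge1$ and $D\ge2$ there is a tournament $T$ on $n=2r4^D$ vertices that is locally $(4r+1)$-inducible with unit margin and satisfies*

$$\dim(T)\ \ge\ \frac{r(D-1)(D-2)}{2\log n}.$$

*Proof.* Let each fibre consist of $r$ groups of $m=2^D$ vertices, so that $n=2rm^2$. For each edge of $H$, and each of the $r^2$ pairs of groups from its two fibres, choose a perfect matching between the two groups and reverse its arcs.

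Collecting the pairs of groups whose indices have the same difference modulo $r$ gives $r$ disjoint perfect matchings between the fibres. Hence Lemma 3.4 applies to every choice. Different choices give different tournaments on the same vertex set, and there are at least $(m!)^{r^2(D-1)m}$ choices.

Let $K$ be the largest majority dimension among these tournaments. All of them are $K$-inducible, and there are $(n!)^K\le n^{nK}$ profiles of $K$ voters. Since $m!\ge(m/4)^m$,

$$Kn\log n\ \ge\ r^2(D-1)m\cdot m(D-2)=\frac{rn}{2}(D-1)(D-2).\qquad\blacksquare$$

**Theorem 3.6.** *There is an absolute constant $c>0$ such that, for every odd $k\ge5$ and every $n\ge k^2$,*

$$c\,k\log n\ \le\ F_k(n)\ \le\ 5k\log n.$$

*Proof.* The upper bound is Theorem 3.2. Only finitely many pairs $(k,n)$ have $k^2\le n<2^{20}$, so for the lower bound we may assume $n\ge2^{20}$.

Put $r=\lfloor(k-1)/4\rfloor\ge k/7$, and take the largest $D$ with $2r4^D\le n$. Then $4^D>n/(8r)\ge\sqrt n/2$, so

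$$D-2\ \ge\ \tfrac14\log n-\tfrac52\ \ge\ \tfrac18\log n.$$

Theorem 3.5 gives $F_k(n)\ge(k\log n)/896$. $\blacksquare$

For $r=1$, Theorem 3.5 gives tournaments of dimension at least $(\frac18-o(1))\log n$. In each of them, five voters can produce either side of any alternative with every majority carried by three votes to two. No committee of fixed size can produce them all.

### 3.3 Out-neighbourhoods alone give nearly the same bound

Theorem 3.2 uses both halves at every pivot. The colouring theorem of Harutyunyan et al. (2019) makes an assumption on out-neighbourhoods only, and we now do the same.

A *layer* is a family of pairwise disjoint vertex sets, each contained in some $N^+[v]$. It *covers* an arc if one of its sets contains both ends. Put $\ell(n)=\lceil\log_{3/2}(4n)\rceil$. The following lemma is proved in Appendix A.

**Lemma 3.7 (covering).** *For every tournament on $n\ge2$ vertices and every probability distribution on its arcs, there are $2\ell(n)$ layers that together cover arcs of total weight at least $1/16$.*

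**Theorem 3.8.** *Let $T$ be a tournament on $n\ge2$ vertices.*

*(a) If every $T[N^+(v)]$ is $k$-inducible, then $\dim(T)=O(k\log^2n)$.*

*(b) If every $T[N^+(v)]$ has predictability at least $\frac12+\varepsilon$, where $\varepsilon>0$, then $\alpha^*(T)\ge\frac12+\frac{\varepsilon}{32\,\ell(n)}$.*

*Proof.* (a) Apply Lemma 3.7 repeatedly, each time to the uniform distribution on the arcs not yet covered. After at most $\lceil32\ln n\rceil$ applications every arc is covered, by $O(\log^2n)$ layers in all.

On each set of a layer take two copies of a $k$-voter witness. By Lemma 2.1, $2k$ voters then give margin at least $2$ to the arcs covered by the layer, and margin $0$ to the others. Join these profiles over all layers, and add one arbitrary voter to make the total odd.

(b) Let $w$ be a distribution on the arcs. By Lemma 3.7, some layer covers weight $\gamma\ge1/(32\ell(n))$. Adding a source or deleting vertices does not decrease predictability. By (1), we can therefore order the sets of the layer internally so as to agree with weight at least $(\frac12+\varepsilon)\gamma$.

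Complete the layer to a partition with singletons, and concatenate its parts in a fixed sequence or in the opposite sequence. One of the two choices agrees with at least half of the remaining weight. The resulting order agrees with weight at least $\frac12+\varepsilon\gamma$, and (1) completes the proof. $\blacksquare$

### 3.4 Predictability is not local either

A counting argument bounds the number of voters but not the strength of their majorities. Theorem 3.5 thus leaves open whether every locally $5$-inducible tournament is produced by some large electorate with, say, $51\%$ support on every arc. A second family of perturbations shows that this fails.

Let each fibre be a copy of $\{0,1\}^L$ in lexicographic order, where $L\ge D$. A *block* of size $2^s$ is the set of strings in a fibre that have a given prefix of length $L-s$. Blocks are intervals, and any two are nested or disjoint.

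A perturbation is *dyadic* if the following holds along each edge of $H$, of length $2^s$ say. The blocks of size $2^s$ in its two fibres are paired by a perfect matching, and the reversed arcs are exactly those between paired blocks.

**Lemma 3.9.** *Every dyadic perturbation $T$ is locally $5$-inducible.*

*Proof.* For a set $E$ of back arcs and $x\in A$, let $I(x)$ be the set of tails of the arcs of $E$ that enter $x$. Call $E$ *nested* if any two sets $I(x)$ are nested or disjoint, and $\emptyset\ne I(x)\subsetneq I(x')$ implies $x\to x'$.

A nested set lies in a forest order consisting of arcs of $T$. To see this, add to $E$ every arc $x\to x'$ of $T[A]$ with $\emptyset\ne I(x)\subseteq I(x')$. The resulting relation is transitive, because $T[A]$ is. If $x$ and $x'$ are two successors of one vertex, then $I(x)$ and $I(x')$ meet, so one contains the other. Whether or not the containment is strict, the arc between $x$ and $x'$ has been added. Hence the successors of every vertex form a chain.

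By duality it suffices to treat $a\in A_t$. Root the forest on the fibres of $C_t$, and let $E$ consist of the back arcs along the edges whose child end is an $A$-fibre. Each non-empty $I(x)$ is a block. If $\emptyset\ne I(x)\subsetneq I(x')$, then the fibres of $x$ and $x'$ have the same parent, and the edge at the fibre of $x$ is the shorter. So $x$ lies in an earlier fibre, and $x\to x'$.

Thus $E$ is nested. By duality, the other back arcs in $C_t$ also lie in a forest order consisting of arcs of $T[C_t]$. Lemma 2.2 gives a witness for $T[C_t]$, and hence for $T[N^+(a)]$, with $1+2\cdot2=5$ voters.

Next let $E$ be the set of all back arcs inside $N^-(a)$. For $2^s<t$, let $X_s$ be the block of size $2^s$ containing $a$, and let $Y_s\subseteq B_{t-2^s}$ be the block paired with it. By Lemma 2.4(b), all tails of $E$ lie in the sets $Y_s$. There are two kinds of head $x$.

- If $x\in A_i$ with $i<t$, then $I(x)$ lies in a single $Y_s$, by Lemma 2.3. The edge from $B_{t-2^s}$ to $A_i$ is shorter than $2^s$, so $I(x)$ is a block properly contained in $Y_s$.
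- If $x\in A_t$, then $x$ precedes $a$, and $I(x)$ is the union of the $Y_s$ with $x\in X_s$. Each $X_s$ is an interval containing $a$, so this union can only grow as $x$ moves towards $a$.

Any two of these sets are nested or disjoint. Suppose $\emptyset\ne I(x)\subsetneq I(x')$. If both heads are of the first kind, then $x\to x'$ by comparing edge lengths as before. If both are of the second kind, then $x$ precedes $x'$. If they are of different kinds, then $x$ must be of the first kind, and again it precedes $x'$.

So $E$ is nested, and Lemma 2.2 gives a witness with $3+2=5$ voters. $\blacksquare$

Appendix B pairs the blocks using expanders and proves the following.

**Lemma 3.10.** *For every $D\ge2$ there is a dyadic perturbation $T$ with $L=D+O(\log D)$ and $\alpha^*(T)\le\frac12+O\!\left(\frac{\log D}{D}\right)$.*

**Theorem 3.11.** *There are absolute constants $c,C>0$ such that, for every odd $k\ge5$ and all sufficiently large $n$, the least predictability of a locally $k$-inducible tournament on at most $n$ vertices lies between*

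$$\frac12+\frac{c}{k\log n}\qquad\text{and}\qquad\frac12+\frac{C\log\log n}{\log n}.$$

*The same bounds hold if only the out-neighbourhoods are required to be $k$-inducible.*

*Proof.* The lower bound is Theorem 3.8(b) with $\varepsilon=1/(2k)$. The tournament of Lemma 3.10 is locally $5$-inducible by Lemma 3.9, and it has $2^{D+L+1}=2^{2D+O(\log D)}$ vertices. For large $n$ we may take $D=\lfloor\frac13\log n\rfloor$, which gives the upper bound. $\blacksquare$

In voting terms, three-fifths majorities in every half guarantee no fixed supermajority in the whole tournament, however many voters are available.

## 4. Discussion and open problems

### 4.1 Where five voters are used

On the set $C_t$, both constructions spend one voter on the transitive frame and two pairs of voters on the back arcs. One pair serves the edges of the forest whose child is an $A$-fibre, and the other serves those whose child is a $B$-fibre. Three voters would leave only one pair, so the argument does not reach $k=3$.

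### 4.2 Open problems

**Question 1.** *Is $F_3(n)$ bounded?*

This is the only odd $k$ for which the order of $F_k(n)$, as $n$ grows, is undetermined. Theorem 3.2 gives $F_3(n)\le15\log n$.

**Open problem 1 (out-neighbourhoods).** For odd $k\ge5$ and $n\ge k^2$, the largest dimension of a tournament on at most $n$ vertices with $k$-inducible out-neighbourhoods lies between $\Omega(k\log n)$ and $O(k\log^2n)$. We have not closed this gap.

**Open problem 2 (predictability).** Is the factor $\log\log n$ in Theorem 3.11 necessary?

## 5. Reproducibility

No result here depends on a computation. The proofs use the minimax formula (1), the chain rule for mutual information, Pinsker's inequality, and the theorem on Ramanujan multigraphs stated in Appendix B.

## References

Ailon N, Charikar M, Newman A (2008) Aggregating inconsistent information: ranking and clustering. *Journal of the ACM* 55(5):23

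Bachmeier G, Brandt F, Geist C, Harrenstein P, Kardel K, Peters D, Seedig HG (2019) $k$-Majority digraphs and the hardness of voting with a constant number of voters. *Journal of Computer and System Sciences* 105:130–157

Brandt F, Frank F (2026) Recognizing $k$-inducible digraphs is NP-complete. arXiv:2611.27965

Chindelevitch L, Harutyunyan A (2026a) Tournaments determined by three and five voters. arXiv:2607.26690

Chindelevitch L, Harutyunyan A (2026b) Tournaments not inducible by five voters. arXiv:2609.13924

Cover TM, Thomas JA (2006) *Elements of Information Theory*, 2nd edn. Wiley, Hoboken, NJ

Dushnik B, Miller EW (1941) Partially ordered sets. *American Journal of Mathematics* 63(3):600–610

Erdős P, Moser L (1964) On the representation of directed graphs as unions of orderings. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 9:125–132

Girão A, Hendrey K, Illingworth F, Lehner F, Michel L, Savery M, Steiner R (2023) Chromatic number is not tournament-local. arXiv:2305.15585

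Harutyunyan A, Le T-N, Thomassé S, Wu H (2019) Coloring tournaments: from local to global. *Journal of Combinatorial Theory, Series B* 138:166–171

Knödel W (1975) New gossips and telephones. *Discrete Mathematics* 13:95

Marcus AW, Spielman DA, Srivastava N (2018) Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing* 47(6):2488–2509

McGarvey DC (1953) A theorem on the construction of voting paradoxes. *Econometrica* 21(4):608–610

Shepardson D, Tovey CA (2009) Smallest tournaments not realizable by $2/3$-majority voting. *Social Choice and Welfare* 33(3):495–503

Stearns R (1959) The voting problem. *American Mathematical Monthly* 66(9):761–763

Tardos G (2005) On 0–1 matrices and small excluded submatrices. *Journal of Combinatorial Theory, Series A* 111(2):266–288

## Appendix A. The covering lemma

This appendix proves Lemma 3.7. A random partition shows that there is a partition $V=X\cup Y$ for which the arcs from $X$ to $Y$ have weight at least $1/4$. Keep only those of these arcs that have positive weight, and rescale their weights $w$ to have total $1$. It suffices to cover rescaled weight $1/4$.

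Say that an arc $v\to u$ *sees* an arc $e$ if both ends of $e$ lie in $N^+[v]$, or both lie in $N^+[u]$.

**The process.** We maintain non-empty *groups* of arcs whose vertex sets are pairwise disjoint. At first, all the arcs we kept form one group. In each round, every group $G$ chooses a pivot $f=(v\to u)\in G$ with probability $w(f)/w(G)$, and its arcs are treated as follows.

1. The arcs that $f$ sees are *covered* and removed.
2. Of the rest, those with both ends in $N^-(v)$ are *lost* and removed.
3. Every other arc has exactly one end in $N^+[v]$. These arcs form at most two new groups, according to whether that end is the tail or the head.

All tails lie in $X$ and all heads in $Y$, so the two new groups have disjoint vertex sets. Two layers cover all the arcs covered in a round: one consists of the sets $V(G)\cap N^+[v]$, and the other of the sets $V(G)\cap N^+[u]$.

**Little is lost.** Suppose that $e$ is lost. Since $f$ does not see $e$, some end $z$ of $e$ lies in $N^-(u)$. This end also lies in $N^-(v)$, so $z$ beats both ends of $f$. Thus $e$ sees $f$. The expected weight lost from $G$ in the round is therefore at most

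$$\frac1{w(G)}\sum_{\substack{e,f\in G\\ e\text{ sees }f}}w(e)w(f).$$

Exchanging the names $e$ and $f$ shows that this is exactly the expected weight covered in $G$.

**Little remains.** Take three arcs of $G$, not necessarily distinct. We claim that at least one of them, used as the pivot, prevents the other two from lying in a common new group.

If two of the arcs share a tail, each sees the other, so either will do. Otherwise the three tails are distinct, and one of them beats exactly one of the other two. With its arc as the pivot, exactly one of the other two tails lies in $N^+[v]$, which proves the claim.

Averaging over ordered triples, the expected sum of the squared weights of the new groups arising from $G$ is at most $\frac23w(G)^2$. After $\ell(n)$ rounds,

$$\mathbb E\sum_Gw(G)^2\le(2/3)^{\ell(n)}\le\frac1{4n}.$$

There are at most $n$ groups. By the Cauchy–Schwarz and Jensen inequalities, the expected weight still in groups is at most $1/2$. At least half of the expected weight removed is covered, so some outcome covers weight at least $1/4$ with $2\ell(n)$ layers. $\blacksquare$

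## Appendix B. The entropy estimate

This appendix proves Lemma 3.10.

### B.1 The tournament and the weights

Let $R$ be the least power of two with $R\ge D^3$. Put $d=2\log R$ and $L=D+d$.

Marcus, Spielman and Srivastava (2018) proved that for every degree $q\ge3$ and every even order there is a $q$-regular bipartite multigraph whose adjacency eigenvalues, apart from one $q$ and one $-q$, have absolute value at most $2\sqrt{q-1}$. For $0\le h<D$, take such a multigraph with $q=R^2=2^d$ and both sides equal to $\{0,1\}^h$. If $(z,z')$ is a uniformly random edge, then for all real functions $f$ and $f'$,

$$\mathbb E\,f(z)f'(z')\ \le\ \mathbb Ef\cdot\mathbb Ef'+\frac2R\sqrt{\mathbb Ef^2\cdot\mathbb Ef'^2}.\tag{2}$$

At each vertex, label the incident edges by the strings of $\{0,1\}^d$. An edge then has a name in $\{0,1\}^{h+d}$ at each end, namely the vertex followed by the label. Let $\varphi_h$ be the permutation of $\{0,1\}^{h+d}$ that sends left names to right names.

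Consider an edge $e=A_iB_j$ of $H$ of length $2^s$, and put $h=D-1-s$. For $x\in A_i$ and $y\in B_j$, make $y\to x$ a back arc exactly when

$$y_1\cdots y_{h+d}=\varphi_h(x_1\cdots x_{h+d})\qquad\text{and}\qquad y_{h+d+1}=x_{h+d+1}.$$

Since $h+d+1=L-s$, this defines a dyadic perturbation $T$.

We draw a random arc of $T$ as follows. Choose an edge $e=A_iB_j$ of $H$ uniformly, and then $p\in\{0,1\}^{h+d}$ uniformly. Choose $x\in A_i$ with prefix $p$ and $y\in B_j$ with prefix $\varphi_h(p)$, uniformly and independently. Take the arc between $x$ and $y$. With

$$\sigma=(-1)^{x_{h+d+1}},\qquad\tau=(-1)^{y_{h+d+1}},$$

this arc is $y\to x$ if $\sigma\tau=1$ and $x\to y$ otherwise.

Fix a linear order $\pi$. Put $\lambda(x,y)=1$ if $\pi$ ranks $y$ above $x$, and $\lambda(x,y)=-1$ otherwise. Given $e$, the order agrees with the random arc with probability $\frac12(1+\beta_e)$, where

$$\beta_e=\mathbb E[\sigma\tau\lambda(x,y)\mid e].$$

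By (1), it suffices to show that the average of $\beta_e$ over the edges of $H$ is $O((\log D)/D)$, uniformly in $\pi$.

### B.2 Rounding the order

Cut each fibre into $R$ equal *parts*, consecutive in the restriction of $\pi$ to that fibre. Let $c(x)\in\{1,\dots,R\}$ be the index of the part containing $x$. For $x$ uniform in a fibre $F$, and $1\le g\le L$, let

$$J_F(g)=\mathrm I\big(c(x)\,;\,x_g\mid x_1,\dots,x_{g-1}\big)$$

be the conditional mutual information, in natural units. The chain rule (Cover and Thomas 2006) gives

$$\sum_{g=1}^LJ_F(g)\le\ln R.\tag{3}$$

Now fix $e=A_iB_j$. Call a pair $(u,v)$ *mixed* if $\lambda$ is not constant between part $u$ of $A_i$ and part $v$ of $B_j$.

Each part spans an interval of $\pi$, and the intervals spanned by the parts of one fibre are disjoint. In a mixed pair, the first vertex of one part lies in the interval spanned by the other. Each of the $2R$ first vertices lies in at most one interval of the opposite fibre, so there are at most $2R$ mixed pairs.

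Let $\Phi(u,v)$ be $0$ if $(u,v)$ is mixed, and the constant value of $\lambda$ otherwise. Then

$$\beta_e\ \le\ \mathbb E\big[\sigma\tau\,\Phi(c(x),c(y))\big]+\Pr\big[(c(x),c(y))\text{ is mixed}\big].\tag{4}$$

Let $\mu$ be the law of $c(x)$ given the first $h+d$ bits of $x$, and $\bar\mu$ its law given the first $h$ bits. Define $\nu$ and $\bar\nu$ in the same way from $y$. Each of $x$ and $y$ is uniform in its fibre. Given $p$ they are independent, and $c(x)$ and $c(y)$ have laws $\mu$ and $\nu$.

### B.3 The two terms

**The first term.** Let $\mu^0$ and $\mu^1$ be the laws of $c(x)$ given $p$ and the next bit of $x$, so that $\mu=\frac12(\mu^0+\mu^1)$. Put

$$\delta=\sum_u\big|\mathbb E[\sigma\mathbf 1_{c(x)=u}\mid p]\big|=\|\mu^0-\mu\|_1=\|\mu^1-\mu\|_1.$$

Pinsker's inequality, $\frac12\|P-Q\|_1^2\le\mathrm{KL}(P\|Q)$, gives $\frac12\mathbb E\delta^2\le J_{A_i}(h+d+1)$.

Define $\delta'$ in the same way from $y$. By conditional independence and $|\Phi|\le1$, the first term of (4) is at most

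$$\mathbb E\,\delta\delta'\ \le\ \tfrac12\mathbb E\delta^2+\tfrac12\mathbb E\delta'^2\ \le\ J_{A_i}(h+d+1)+J_{B_j}(h+d+1).\tag{5}$$

**The second term.** This term equals $\mathbb E\sum\mu_u\nu_v$, where the sum is over the mixed pairs. Writing $t_+=\max(t,0)$, we have

$$\mu_u\nu_v\ \le\ D^2\bar\mu_u\bar\nu_v+(\mu_u-D\bar\mu_u)_+\,\nu_v+\mu_u\,(\nu_v-D\bar\nu_v)_+.$$

The first $h$ bits of $x$ and of $y$ are the ends of a uniformly random edge of the multigraph. The functions $\bar\mu_u$ and $\bar\nu_v$ take values in $[0,1]$ and have mean $1/R$. So (2) gives $\mathbb E\,\bar\mu_u\bar\nu_v\le3/R^2$. Over all mixed pairs, the first summand contributes at most $6D^2/R\le6/D$.

The function $\psi(t)=t\ln t-t+1$ is non-negative and convex, and $\psi'(D)=\ln D$. Hence $(t-D)_+\le\psi(t)/\ln D$ for all $t\ge0$. Summing over the $u$ with $\bar\mu_u>0$, outside which $\mu_u=0$, we get

$$\sum_u(\mu_u-D\bar\mu_u)_+\ \le\ \frac1{\ln D}\sum_u\bar\mu_u\,\psi(\mu_u/\bar\mu_u)=\frac{\mathrm{KL}(\mu\|\bar\mu)}{\ln D}.$$

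By the chain rule, $\mathbb E\,\mathrm{KL}(\mu\|\bar\mu)=\sum_{g=h+1}^{h+d}J_{A_i}(g)$. The same argument applies to $\nu$. Therefore the second term of (4) is at most

$$\frac6D+\frac1{\ln D}\sum_{g=h+1}^{h+d}\big(J_{A_i}(g)+J_{B_j}(g)\big).\tag{6}$$

**Summing over the edges.** The edges of $H$ at a given fibre have distinct values of $h$. So each $J_F(g)$ occurs in (5) for at most one edge, and in (6) for at most $d$ edges. There are $2m$ fibres and more than $(D-1)m$ edges. By (3), the average of $\beta_e$ is at most

$$\frac6D+\frac{2\ln R}{D-1}\left(1+\frac d{\ln D}\right).$$

Since $R<2D^3$, both $\ln R$ and $d$ are $O(\ln D)$. The bound is thus $O((\log D)/D)$, as required. $\blacksquare$
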